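# One Neighbor List for All Speeds: The Price of Speed-Blind Handover Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a handover, a mobile user measures $K$ neighboring cells one by one while its serving link fades. The best measurement order depends on how the link fades, yet recent bandit policies for handover choose the order without this information. This paper asks how much a single neighbor list must lose against a fully adaptive policy designed for each user. We show that the worst-case factor lost in success probability is
$$(1+o(1))\,\frac{\ln\ln K}{\ln\ln\ln K}.$$
A greedy rule, Tail-Mean Cycling (TMC), attains this factor for all fading processes at once, including random and non-monotone ones. The matching lower bound holds even for randomized orders that react to the measured values. In contrast, sorting cells by average reliability can lose a factor $K/2$. We also show that the list can be learned with $\mathcal{O}(\log T)$ approximate regret over $T$ users whose fading differs arbitrarily.

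## 1 Introduction

A base station beside a railway serves pedestrians, cars and high-speed trains. A slow user can afford to measure many unreliable neighbors in the hope that one is excellent. A fast user may have time for one measurement, and should spend it on a dependable cell.

Li et al. (2020) model this trade-off by a product of two factors: the reliability of the serving link when measuring stops, and that of the best target found. In their policies, the user's serving signal affects *when* to stop, but not *what sequence* to measure. Their oracle benchmark likewise uses one order for everybody. They analyze the ordering problem only when a single measurement is allowed, because the serving signal is an unknown, non-stationary process.

This raises a question that comes before learning: **does an order that is good for every user exist?** We let each user stop optimally along a common list, and compare with the best adaptive policy for that user. We call the largest ratio between the two the *price* of the list. To the best of our knowledge, it has not been studied.

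If each user simply has a hard deadline, classical greedy results give a constant price. We show that no constant suffices in general, and determine the optimal price including its leading constant. The optimal list ranks cells by the means of their upper tails, cycling through tail widths as it goes. We further obtain a constant price for log-concave fading, and a logarithmic bound on approximate regret when the cell distributions must be learned.

## 2 Neighbor Cell Ordering Today

The oracle of Li et al. (2020) sorts the cells by average success rate. Their UCB and Thompson sampling policies rank by estimates of the same quantity.

**Is sorting by a score enough?** Take $K=2k$ cells. Half are *steady*, with quality always $a$. Half are *bursty*, with quality $1$ with probability $p$ and $0$ otherwise.

Let $a=p(1+p)$. Sorting by mean puts the steady cells first. A user with time for exactly $k$ measurements earns $a$, while the bursty cells would give $1-(1-p)^k$. The ratio tends to $K/2$ as $p\to0$.

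Any other score computed from a cell's own distribution also loses a polynomial factor. Let $a=k^{-1/2}$ and $p=1/k$, and label the cells so that ties favor the steady ones. If the steady cells come first, a user with $k$ measurements loses a factor of at least $(1-1/e)\sqrt k$. Otherwise, a user with one measurement loses $\sqrt k$.

**Challenge: fading on many time scales.** A user whose link weakens in stages can treat each stage as a lottery, stopping early only if it sees an exceptional cell. The more stages it has, the rarer the prize it should seek in each. Two users can therefore want different cells at the *same position* of the list. This conflict determines the price.

## 3 Problem Formulation

We fix a serving cell with $K$ neighbors. Table 1 lists the notation.

| Notation | Definition |
|---|---|
| $V_i$ | quality of target cell $i$ |
| $Y_n$ | serving-side observation at step $n$ |
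| $D_n$ | reliability of the serving link at step $n$ |
| $I_n$ | cell measured at step $n$ |
| $\tau$ | step at which the user hands over |
| $\sigma(k)$, $\sigma[k]$ | the $k$th cell, and the first $k$ cells, of list $\sigma$ |
| $M_n$ | best quality in $\sigma[n]$ |
| $\Lambda(K)$ | $\ln\ln K/\ln\ln\ln K$ |

*Table 1: Notation.*

### 3.1 What Can a Tailored Policy Achieve?

The quality $V_i\in[0,1]$ is the probability that connecting to cell $i$ succeeds, given its signal strength. The $V_i$ are independent and stay fixed during one user's scan. Their distributions are known, except in Sections 4.3 and 5.3.

A *fading process* is any random sequence $Y=(Y_0,\dots,Y_K)$ independent of the $V_i$, together with reliabilities $D_n\in[0,1]$ that are functions of $Y_0,\dots,Y_n$. The $Y_n$ may include side information such as speed or forecasts. A deterministic sequence $D_n=d_n$ is a *profile*.

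At step $n$, a policy chooses an unmeasured cell $I_n$ using its past observations and private randomness. It then sees $V_{I_n}$ and $Y_n$, and decides whether to stop. Stopping at $\tau\le K$ succeeds with probability
$$\mathbb E\Big[D_\tau\max_{n\le\tau}V_{I_n}\Big].$$
This is the product objective $\mathbb E[f(Y_{t,n})g(X_{best})]$ of Li et al. (2020). Let $\mathrm{OPT}(Y)$ be its supremum over all policies.

### 3.2 What Does a Common List Cost?

A *list* is a permutation $\sigma$ of the cells. Let $\mathrm{VAL}(\sigma,Y)$ be the supremum over policies with $I_n=\sigma(n)$. In both OPT and VAL, the policy knows the law of $Y$ and observes $Y$ as it unfolds. Only the list must be chosen without this knowledge. Define
$$\mathrm{price}(\sigma)=\sup_{Y:\ \mathrm{OPT}(Y)>0}\frac{\mathrm{OPT}(Y)}{\mathrm{VAL}(\sigma,Y)},\qquad \rho^*(K)=\sup_{\text{laws of }V_1,\dots,V_K}\ \min_\sigma\ \mathrm{price}(\sigma).$$
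Our **objective** is to determine $\rho^*(K)$.

The lower bound covers a wider class than lists. A *speed-blind order* chooses each $I_n$ from the target qualities seen so far and private randomness, by the same rule for all $Y$.

## 4 Algorithms

### 4.1 What Sequence: Tail-Mean Cycling

Write $V_i=\phi_i(U_i)$, where $\phi_i$ is non-increasing and the $U_i$ are independent and uniform on $(0,1)$. A user who sees $V_i$ can generate $U_i$ by private randomization. The *tail mean* of cell $i$ at width $p\in(0,1]$ is
$$\mu_i(p)=\mathbb E[V_i\mid U_i\le p]=\frac1p\int_0^p\phi_i(u)\,du .$$
Width $1$ gives the mean, and small widths favor bursty cells.

TMC builds the list in blocks. Block $r$ starts at width $1/r$ and shrinks the width geometrically.

> **Algorithm 1: Tail-Mean Cycling**
>
> **Input:** the cell distributions, an integer $m\ge1$, a real $A\ge2$.
>
> For blocks $r=1,2,\dots$ and $j=1,\dots,m_r$, where $m_r=\min(r,m)$, until all cells are listed:
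> 1. Let $k$ be the next position, and set $p_k=A^{1-j}/r$.
> 2. Let $\sigma(k)$ be an unlisted cell maximizing $\mu_i(p_k)$.

The algorithm is deterministic and uses $\mathcal O(K^2)$ tail-mean evaluations.

### 4.2 When: Backward Induction

Given the list, each user faces an ordinary stopping problem. Set $\Phi_K(x)=D_Kx$ and
$$\Phi_n(x)=\max\Big\{D_nx,\ \mathbb E\big[\Phi_{n+1}(\max(x,V_{\sigma(n+1)}))\mid Y_0,\dots,Y_n\big]\Big\}.$$
Handing over at the first $n$ with $\Phi_n(M_n)=D_nM_n$ attains $\mathrm{VAL}(\sigma,Y)$. For a profile and $J$ possible quality levels, the computation takes $\mathcal O(KJ^2)$ operations.

### 4.3 Learning the List

Suppose the qualities lie in a known set of $J$ levels, but their distributions are unknown. Users $t=1,\dots,T$ arrive with fresh, independent qualities. User $t$ has its own fading process $Y^t$, whose law is fixed in advance and known to its stopping rule.

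Independently with probability $\delta$, a user measures and logs all $K$ cells. We count its reward as zero. Every other user receives the TMC list for the product of the empirical marginals of the logs so far, and stops optimally for that product law. Before the first log, any product law is used.

## 5 Price and Regret Analysis

### 5.1 Tail-Mean Cycling

**Theorem 5.1.** *For all cell distributions, the TMC list satisfies $\mathrm{OPT}(Y)\le\rho\,\mathrm{VAL}(\sigma,Y)$ for every fading process $Y$, where*
$$\rho=m+A+8+mA^{1-m}\ln K .$$
*For suitable $m$ and $A$ depending only on $K$, we have $\rho=(1+o(1))\Lambda(K)$.*

For example, $m=5$ and $A=3$ give $\rho<18$ for all $K\le10^9$.

Appendix A contains the proof. We split the reward of an adaptive policy according to the cell it finally selects. If the list has already reached that cell, or if its quality is modest, the list recovers half of that reward. Otherwise the quality is unusually high. We charge it to a position in the latest completed block whose tail mean it exceeds, by a factor of at most $A$ whenever possible. Each position serves at most $m$ steps, which costs a factor $m$. Rounding to a tail mean costs only an *additive* $A$. Qualities too high for every position give the last term.

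Fading on a single time scale is easier. Call a non-increasing profile *log-concave* if $d_{n+1}/d_n$ is non-increasing while $d_n>0$. Deadlines and linear, exponential and Gaussian decay are examples.

**Theorem 5.2.** *With $m=1$, the TMC list satisfies $\mathrm{OPT}(d)\le14\,\mathrm{VAL}(\sigma,d)$ for every log-concave profile $d$.*

The proof is in Appendix B.

### 5.2 Speed-Blind Orders

**Theorem 5.3.** *For every $\epsilon\in(0,1)$ and all sufficiently large $K$, there are $K$ cells, each taking at most two values, and a finite family of profiles with $(1-\epsilon)d_n\le d_{n+1}\le d_n$, with the following property. For every speed-blind order, some profile $d$ in the family satisfies*
$$\mathrm{OPT}(d)\ \ge\ (1-\epsilon)\,\Lambda(K)\ \mathbb E\Big[\max_{s\le K}\ d_s\max_{n\le s}V_{I_n}\Big],\qquad \mathrm{OPT}(d)>0 .$$
*Consequently, $\rho^*(K)=(1+o(1))\Lambda(K)$.*

The bound thus survives stopping with hindsight. It also holds when the serving link changes slowly between measurements, in the spirit of the regularity assumption of Li et al. (2020).

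The construction, in Appendix C, has many epochs and $m$ types of cell per epoch. Each user wants one type throughout a window of epochs. More frequent types have too low a quality for it, and rarer types have too low a mean. Some user receives only about a $1/m$ share of useful measurements. The benchmark in the proof is itself a fixed list tailored to $d$, so the loss comes from ignoring the fading and not from a lack of adaptivity.

### 5.3 Regret

We measure regret against a fraction of each user's own optimum.

**Theorem 5.4.** *Let $\delta\in(0,1/2)$, and let $\rho$ be as in Theorem 5.1. For any fading processes $Y^1,\dots,Y^T$, the policy of Section 4.3 satisfies*
$$\frac{1-2\delta}{\rho}\sum_{t=1}^T\mathrm{OPT}(Y^t)-\mathbb E[\text{number of successful handovers}]\ \le\ \frac{8KJ(1+\ln T)}{\delta^2}.$$

The bound involves no gaps between cells. Its proof, in Appendix D, controls the estimation error for all policies and all fading processes at once.

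### 5.4 Scope

These are worst-case results. When some cell has mean quality close to $1$ and the link only weakens, measuring that cell first already gives a success ratio close to $1$. We make no empirical claim about deployed networks.

One might compare failure probabilities instead, but that price is unbounded already for $K=3$. Let a steady cell have $1-V=\epsilon^4$. Let two bursty cells have $1-V$ equal to $1$ with probability $\epsilon^3$, to $\epsilon^4$ with probability $\epsilon$, and to $0$ otherwise. With one measurement, a list starting with a bursty cell fails with probability at least $\epsilon^3$, against an optimum of $\epsilon^4$. With two measurements, a list starting with the steady cell fails with probability at least $\epsilon^5$, against $\mathcal O(\epsilon^6)$.

## 6 Related Work

Our objective comes from Li et al. (2020). Wang et al. (2020) learn neighbor lists with cascading bandits and known measurement costs.

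Under geometric discounting, our search problem is solved by the index rule of Weitzman (1979), whose order depends on the discount rate. Under a deadline it is ProbeMax, which has approximation schemes (Segev and Singla 2021). Constant-factor approximations are known for several search models with known time constraints (Amanatidis et al. 2024; Qin et al. 2026). All of these orders are tailored to the time structure. Kim and Perchet (2026) study discounted i.i.d. rewards, for which order plays no role.

The closest guarantee for a common order combines greedy submodular maximization (Nemhauser, Wolsey, and Fisher 1978) with the adaptivity gap of Asadpour and Nazerzadeh (2016). It gives a constant factor for all deadlines simultaneously. Splitting time into dyadic ranges extends this to $\mathcal O(\log K)$ for non-increasing profiles. Theorem 5.1 improves that bound exponentially and covers all fading processes. Banerjee, Jiang, and Munagala (2026) study a complementary kind of universality: one *stopping rule* for all arrival orders and utility functions.

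Several of our tools are borrowed. Kleinberg and Raghu (2018) use the tail mean at width $1/k$ to select a team of known size $k$. Lemma A.2 adapts the "magician" of Alaei (2014) to random stopping opportunities. Running an adaptive policy on resampled values is standard in work on adaptivity gaps (Bradac, Singla, and Zuzic 2019). Appendix D follows the Hellinger-distance analysis of empirical product distributions by Guo et al. (2021).

## 7 Conclusion

We asked whether one measurement order can serve users with arbitrary fading. Its optimal worst-case price is $(1+o(1))\ln\ln K/\ln\ln\ln K$. Cycling through tail means attains this price, and neither randomization nor reacting to target measurements improves it asymptotically. Sorting by any fixed score can cost $\Omega(\sqrt K)$. The list can be learned with logarithmic approximate regret.

## Appendix A: Proof of Theorem 5.1

Let $c_k=\mu_{\sigma(k)}(p_k)$, and let $\gamma_r$ be the value of $c_k$ at the first position of block $r$. We use two facts throughout:

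- The function $p\mapsto p\mu_i(p)$ is non-decreasing.
- By the greedy choice, $\mu_i(p_k)\le c_k$ for all $i\notin\sigma[k-1]$.

**Lemma A.1.**

*(a) For every policy, step $n$ and position $k$,*
$$\mathbb E\big[V_{I_n}\mathbf 1\{n\le\tau,\ I_n\notin\sigma[k],\ V_{I_n}>c_k\}\mid Y\big]\le p_kc_k .$$

*(b) If $k$ and $k+1$ lie in the same block, then $c_{k+1}\le Ac_k$.*

*(c) If block $r$ starts at or before position $n$, then $\mathbb E[M_n]\ge\gamma_r/2$.*

*Proof.* (a) Let $i\notin\sigma[k]$. For $u\ge p_k$ we have $\phi_i(u)\le\mu_i(p_k)\le c_k$. So $V_i>c_k$ forces $U_i<p_k$, and
$$\mathbb E[V_i\mathbf 1\{V_i>c_k\}]\le p_k\mu_i(p_k)\le p_kc_k.$$
Given $Y$, the event $\{n\le\tau,\ I_n=i\}$ is independent of $V_i$. These events are disjoint, so summing over $i$ proves the claim.

(b) We have $c_{k+1}=\mu_{\sigma(k+1)}(p_k/A)\le A\mu_{\sigma(k+1)}(p_k)\le Ac_k$.

(c) Let $i_h$ be the first cell of block $h$. For $h\le r$,
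$$\frac{\gamma_h}{h}\ge\frac{\mu_{i_r}(1/h)}{h}\ge\frac{\mu_{i_r}(1/r)}{r}=\frac{\gamma_r}{r}.$$
Bound $M_n$ below by $V_{i_h}$ for the largest $h\le r$ with $U_{i_h}\le1/h$. This gives
$$\mathbb E[M_n]\ge\sum_{h=1}^r\frac{\gamma_h}{h}\prod_{l=h+1}^r\Big(1-\frac1l\Big)\ge\frac{\gamma_r}{r}\sum_{h=1}^r\frac hr\ge\frac{\gamma_r}2.\qquad\square$$

The next lemma builds stopping rules. Give each position $k$ an independent private seed. An *alarm* for position $k$ is a random time $Z_k\in\{k,\dots,K,\infty\}$ such that, for finite $s$, the event $\{Z_k=s\}$ is determined by $Y_0,\dots,Y_s$, by $V_{\sigma(k)}$ and by that seed.

**Lemma A.2.** *If $\sum_k\mathbb P[Z_k<\infty\mid Y]\le Q$ almost surely for a constant $Q$, then*
$$\sum_k\sum_{s=k}^K\mathbb E\big[D_sV_{\sigma(k)}\mathbf 1\{Z_k=s\}\big]\le(1+Q)\,\mathrm{VAL}(\sigma,Y).$$

*Proof.* Let $\alpha=1/(1+Q)$. Order the pairs $(s,k)$ with $k\le s$ lexicographically. Each pair has its own coin, and *fires* if $Z_k=s$ and the coin shows heads. The user stops at the step $s$ of the first pair that fires, or at $K$ if none does.

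Let $G_{s,k}$ be the event that no earlier pair $(s',k')$ with $k'\ne k$ fires. Give the coin of $(s,k)$ the bias $\alpha/\mathbb P[G_{s,k}\mid Y]$. This depends only on $Y_0,\dots,Y_s$, so the user can compute it at step $s$.

We check inductively that each bias is at most $1$. Given $Y$, the event $G_{s,k}$ is independent of $(Z_k,V_{\sigma(k)})$ and of the coin of $(s,k)$. Also, $Z_k=s$ prevents every other pair with the same $k$ from firing. Hence any pair whose bias is valid is the first to fire with conditional probability $\alpha\,\mathbb P[Z_k=s\mid Y]$. Summing over earlier pairs gives $\mathbb P[G_{s,k}\mid Y]\ge1-\alpha Q=\alpha$, as required.

If $(s,k)$ fires first, the reward is at least $D_sV_{\sigma(k)}$. By the same independence, this pair contributes at least $\alpha\,\mathbb E[D_sV_{\sigma(k)}\mathbf 1\{Z_k=s\}]$. Summing over pairs finishes the proof. $\square$

We now prove the theorem. Fix $Y$ and a policy $\pi$, and write VAL for $\mathrm{VAL}(\sigma,Y)$. Let $V^*$ be the best quality that $\pi$ finds, and let $\nu\le\tau$ be the first step at which it is seen.

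Let $r(n)$ be the last full block ending at or before position $n$. It exists because block 1 has length one. At most $m_{r+1}$ steps $n$ have $r(n)=r$.

Split the outcomes of $\pi$ into three events:

- $E_1$: $I_\nu\in\sigma[\tau]$.
- $E_2$: $I_\nu\notin\sigma[\tau]$ and $V^*\le\gamma_{r(\nu)}$.
- $E_3$: $I_\nu\notin\sigma[\tau]$ and $V^*>\gamma_{r(\nu)}$.

Let $R_j=\mathbb E[D_\tau V^*\mathbf 1_{E_j}]$.

**Cells already listed.** For each $k$, simulate $\pi$ on the real $Y$ and the real $V_{\sigma(k)}$. Draw all other qualities, and the randomness of $\pi$, from the seed of position $k$. If the simulation stops at a step $s\ge k$ and selects $\sigma(k)$, set $Z_k=s$. Otherwise set $Z_k=\infty$.

Given $Y$, each simulation has the law of a real run. Therefore $\sum_k\mathbb P[Z_k<\infty\mid Y]=\mathbb P[E_1\mid Y]\le1$, and the left side of Lemma A.2 equals $R_1$. Thus $R_1\le2\,\mathrm{VAL}$.

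**Modest qualities.** Simulate $\pi$ on the real $Y$ and entirely fresh qualities, and stop when the simulation stops. The real qualities are independent of $Y$ and of the simulation. By Lemma A.1(c), this rule earns at least $\mathbb E[D_\tau\gamma_{r(\nu)}]/2\ge R_2/2$. Thus $R_2\le2\,\mathrm{VAL}$.

**High qualities.** On $E_3$, let $\kappa$ be the last position $k$ of block $r(\nu)$ with $V^*>c_k$. It exists, and $\kappa\le\nu\le\tau$. Define
$$a_{k,s}=\mathbb E\big[V^*\mathbf 1\{E_3,\ \kappa=k,\ \tau=s\}\mid Y\big],\qquad a_k=\sum_s a_{k,s}.$$
Then $a_{k,s}$ depends only on $Y_0,\dots,Y_s$ and vanishes for $s<k$. Moreover, $R_3=\sum_{k,s}\mathbb E[D_sa_{k,s}]$.

Let $k$ lie in block $r$. If $\kappa=k$, then $r(\nu)=r$, $I_\nu\notin\sigma[k]$ and $V_{I_\nu}>c_k$. Summing Lemma A.1(a) over the steps with $r(n)=r$ gives
$$a_k\le m_{r+1}\,p_kc_k\le m\,p_kc_k.\tag{1}$$
If $k$ is not last in its block, then $\kappa=k$ also implies $V^*\le c_{k+1}\le Ac_k$. In that case
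$$a_k\le Ac_k\,\mathbb P[E_3,\ \kappa=k\mid Y].\tag{2}$$
Positions with $c_k=0$, or in an unfinished last block, have $a_k=0$. We give them $Z_k=\infty$ and omit them below.

For every other position, use its seed to generate $U_{\sigma(k)}$ and an independent uniform $\xi_k$. If $U_{\sigma(k)}\le p_k$, let $Z_k$ be the first $s$ with
$$\sum_{s'\le s}\frac{a_{k,s'}}{m\,p_kc_k}>\xi_k.$$
If $U_{\sigma(k)}>p_k$ or there is no such $s$, let $Z_k=\infty$. By (1), these partial sums never exceed $1$. Therefore
$$\mathbb E[V_{\sigma(k)}\mathbf 1\{Z_k=s\}\mid Y]=\frac{a_{k,s}}m,\qquad \mathbb P[Z_k<\infty\mid Y]=\frac{a_k}{mc_k}.$$
So the left side of Lemma A.2 equals $R_3/m$.

To bound $Q$, apply (1) to the last position of each block and (2) to all other positions:
$$\sum_k\frac{a_k}{c_k}\le A+\sum_{r\le K}\frac{m_{r+1}A^{1-m_r}}{r}\le A+4+mA^{1-m}\ln K .$$
Here the blocks $r\le m$ contribute at most $\sum_{r\ge1}(1+1/r)2^{1-r}\le4$. The remaining blocks contribute at most $mA^{1-m}\sum_{r=2}^K1/r$. Lemma A.2 now gives
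$$R_3\le\big(m+A+4+mA^{1-m}\ln K\big)\,\mathrm{VAL}.$$
Adding the three bounds and taking the supremum over $\pi$ proves the stated inequality.

Finally, for large $K$ put $u=\ln\ln K$, $A=u/(\ln u)^2$ and $m=\lceil u/\ln A\rceil+3$. Then $m\sim\Lambda(K)$, $A=o(m)$, and $mA^{1-m}\ln K\le m/A^2\to0$. $\blacksquare$

## Appendix B: Proof of Theorem 5.2

With $m=1$ we have $p_k=1/k$ and $c_k=\gamma_k$. We may assume $d_1>0$. Let $k$ be the last index with $d_k\ge d_1/2$. If $k<K$, log-concavity gives $d_{n+k}\le d_nd_{k+1}/d_1\le d_n/2$. Whether or not $k<K$, it follows that $\sum_nd_n\le2kd_1$.

The reward of any policy is at most
$$d_1(M_k+\gamma_k)+\sum_{n\le\tau}d_nV_{I_n}\mathbf 1\{I_n\notin\sigma[k],\ V_{I_n}>\gamma_k\}.$$
By Lemma A.1(a) and (c),
$$\mathrm{OPT}(d)\le d_1\big(\mathbb E[M_k]+3\gamma_k\big)\le7d_1\mathbb E[M_k].$$
Stopping at step $k$ of the list earns at least $d_1\mathbb E[M_k]/2$. $\blacksquare$

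## Appendix C: Proof of Theorem 5.3

**Cells.** Fix integers $m,b\ge2$, and set
$$v_j=(mb^2)^j,\quad q_j=(mb^3)^{-j},\quad n_j=\frac1{bq_j},\quad L=n_m,\quad w=(mb^3)^m,\quad B=w^2 .$$
Note that $q_jv_j=b^{-j}$. For $j\in[m]$, the number $n_j$ is an integer dividing $L$.

For each epoch $\ell\in[L]$ and type $j\in[m]$, create $B^\ell$ cells of *class* $(\ell,j)$. Each has quality $w^\ell v_j$ with probability $q_jB^{-\ell}$, and $0$ otherwise. This uses $K_0\le2mB^L$ cells. Pad to $K$ cells with cells of quality $0$. A common rescaling puts all qualities in $[0,1]$ and changes no ratio, so we omit it.

**Profiles.** Let $\lambda_\ell(n)=(1-1/w)^{\max(0,\,n-B^\ell)}$. Then
$$\sum_n\lambda_\ell(n)\le B^\ell+w\le(1+1/b)B^\ell.\tag{3}$$
For each type $j$, partition $[L]$ into windows of $n_j$ consecutive epochs. For each such window $W$, define
$$d^{j,W}_n=\max_{\ell\in W}\ w^{-\ell}\lambda_\ell(n).$$
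Every such profile satisfies $(1-1/w)d_n\le d_{n+1}\le d_n$.

**A tailored list.** Given $(j,W)$, measure cells of class $(\ell,j)$ at the steps in $(B^{\ell-1},B^\ell]$, for each $\ell\in W$. Fill the earlier steps with cells of another type, and ignore their values.

Stopping at the first nonzero cell of type $j$ earns at least $v_j$. The probabilities that these cells are nonzero sum to $S=(1-1/B)/b$. By inclusion–exclusion and $B\ge2b$,
$$\mathrm{OPT}(d^{j,W})\ge v_j\Big(S-\frac{S^2}2\Big)\ge\frac{v_j}{b}\Big(1-\frac1b\Big).\tag{4}$$

**A speed-blind order.** Run the order through all $K$ cells, and define
$$x_{\ell,j}=B^{-\ell}\sum_n\lambda_\ell(n)\,\mathbb P[I_n\text{ has class }(\ell,j)].$$
These numbers do not depend on the profile. By (3), $\sum_jx_{\ell,j}\le1+1/b$.

Since the profiles are non-increasing, the expected reward with hindsight stopping is
$$P_{j,W}=\mathbb E\Big[\max_{\ell\in W}\ \max_n\ \lambda_\ell(n)\,w^{-\ell}V_{I_n}\Big].$$
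Fix $\ell\in W$, and group the terms by the class $(\ell',j')$ of $I_n$. We use again that the event $\{I_n=i\}$ is independent of $V_i$.

1. If $\ell'<\ell$, the term is at most $v_m/w\le1\le v_{j-1}$.
2. If $\ell'=\ell$ and $j'<j$, the term is at most $v_{j-1}$.
3. If $\ell'=\ell$ and $j'\ge j$, the terms of this class have total expectation $x_{\ell,j'}b^{-j'}$.
4. If $\ell'>\ell$, the cell $i$ satisfies $w^{-\ell}\mathbb E[V_i]=b^{-j'}B^{-\ell}w^{\ell-\ell'}\le B^{-\ell}/w$. By (3), all such terms together have expectation at most $2/w$.

Bound the maximum by $v_{j-1}$ plus the sum of the terms in cases 3 and 4:
$$P_{j,W}\le v_{j-1}+\sum_{\ell\in W}\Big(\frac2w+\sum_{j'\ge j}x_{\ell,j'}b^{-j'}\Big).$$
Divide by $v_j/b=n_jb^{-j}$. Since $bv_{j-1}/v_j=1/(mb)$ and $2b^j/w\le1/(mb)$, we obtain
$$\frac{P_{j,W}}{v_j/b}\le\frac2{mb}+\frac1{n_j}\sum_{\ell\in W}\sum_{j'\ge j}x_{\ell,j'}b^{\,j-j'} .$$
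Average over the windows of type $j$, and then sum over $j$. The result is at most
$$\frac2b+\frac1L\sum_{\ell=1}^L\sum_{j'=1}^m x_{\ell,j'}\,\frac b{b-1}\ \le\ \frac2b+\frac{b+1}{b-1}\ \le\ 1+\frac6b .$$
Hence some $(j,W)$ has $P_{j,W}\le(v_j/b)(1+6/b)/m$. Together with (4), this gives
$$\mathrm{OPT}(d^{j,W})\ge m(1-7/b)\,P_{j,W}.$$

**Parameters.** Fix $b\ge9/\epsilon$, and let $m=\lfloor(1-1/b)\Lambda(K)\rfloor$. As $K\to\infty$,
$$\ln w=m\ln(mb^3)\le(1-1/b+o(1))\ln\ln K .$$
Since $L\le w/2$,
$$\ln K_0\le\ln(2m)+w\ln w\le(\ln K)^{1-1/b+o(1)}.$$
So for large $K$ we have $K_0\le K$, $1/w\le\epsilon$, and $m(1-7/b)\ge(1-\epsilon)\Lambda(K)$. This proves the lower bound.

Every list is a speed-blind order, so $\rho^*(K)\ge(1-\epsilon)\Lambda(K)$. Theorem 5.1 supplies the matching upper bound. $\blacksquare$

## Appendix D: Proof of Theorem 5.4

Fix user $t$. Let $P$ be the true law of the quality vector, and let $\hat P$ be the product law used for this user. Define
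$$H^2=\sum_v\Big(\sqrt{P(v)}-\sqrt{\hat P(v)}\Big)^2\le2 .$$

The quantity $H^2$ is subadditive over product laws. For one marginal it is at most the chi-square divergence of the empirical law from the true one. With $S\ge1$ samples, that divergence has expectation at most $(J-1)/S$. Hence $\mathbb E[H^2\mid S]\le2KJ/(S+1)$, which also holds for $S=0$.

The number $S$ of logs is binomial with parameters $t-1$ and $\delta$, so $\mathbb E[1/(S+1)]\le1/(\delta t)$. Therefore
$$\mathbb E[H^2]\le\frac{2KJ}{\delta t}.\tag{5}$$

Now condition on the logs. For any policy, let $F(v)\in[0,1]$ be its expected reward when the quality vector is $v$. The triangle inequality in $\ell_2$ gives
$$\big|\sqrt{\mathbb E_PF}-\sqrt{\mathbb E_{\hat P}F}\big|\le H .$$

Let $y$ be the true value of the policy that user $t$ follows when it does not log. Apply the last inequality to this policy and to the policies defining OPT, and apply Theorem 5.1 under $\hat P$. Since $\rho\ge1$,
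$$\sqrt{\mathrm{OPT}(Y^t)/\rho}\le\sqrt y+2H .$$
Squaring, and using $(a+c)^2\le(1+\delta)(a^2+c^2/\delta)$, yields
$$y\ge\frac{\mathrm{OPT}(Y^t)}{(1+\delta)\rho}-\frac{4H^2}{\delta}.$$
By (5), the expected reward of user $t$ is at least
$$(1-\delta)\,\mathbb E[y]\ \ge\ \frac{1-2\delta}{\rho}\,\mathrm{OPT}(Y^t)-\frac{8KJ}{\delta^2t}.$$
Summing over $t\le T$ completes the proof. $\blacksquare$
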